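# Exact Sequence Interpolation with Attention Alone: The Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many residual softmax self-attention layers are needed to interpolate a dataset exactly when the network has no feed-forward layers, biases or auxiliary coordinates. Specifically, consider sequences of length at least two in $\mathbb R^d$, $d\ge2$, with $M$ tokens in total, and layers with $H$ heads of rank $r$. We prove that the worst-case depth is
$$\Theta\Big(\frac{M}{rH}+\lceil\log_{H+1}M\rceil\Big).$$
The upper bound holds for all targets, including those in which tokens merge, under a condition on the inputs that is also necessary. Earlier results for this architecture required $d\geq 3$, restricted both inputs and targets, and gave no depth bound. Our construction makes all tokens of a sequence attend to one leader, and uses the exponentially small weights left on the other tokens to move each token independently. We also obtain bounds on the number of switches needed to control self-attention dynamics.

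**Keywords:** Self-Attention, Exact Interpolation, Depth Complexity, Simultaneous Controllability

## 1 Introduction

A transformer [1] alternates feed-forward layers, which act on each token separately, with self-attention layers, which couple the tokens of a sequence. Alcalde, Fantuzzi and Zuazua [2] proved that this combination interpolates finite datasets exactly, with explicit complexity estimates. In their construction, attention separates and clusters the sequences, and feed-forward layers carry individual tokens to their targets. They also observed that feed-forward layers alone cannot solve the problem.

Less is known about attention alone. Agrachev and Letrouit [3, Section 2.4] raised the question of interpolation by standard self-attention without feed-forward layers. Marcotte and Bruna [4] recently gave a positive answer on an open dense set of datasets. Their proof uses the Chow–Rashevskii theorem and, as they point out, it yields no bound on the depth in terms of the size of the dataset and of the architecture.

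### 1.1 Summary of contributions

We settle this quantitative problem. Our contributions are as follows.

- *Optimal depth.* We prove upper and lower bounds that agree up to absolute constants, for all sequence lengths at least two, all dimensions $d\ge 2$, all head counts and all head ranks.
- *A necessary and sufficient condition on the inputs.* Permutations and the sign change $X\mapsto -X$ are the only obstructions to reaching every target.
- *Exact collapse with softmax.* The targets are unrestricted. In particular, softmax attention can merge any prescribed groups of tokens exactly.
- *Implications for self-attention dynamics.* We identify the reachable set of the continuous-time model and bound the number of switches.

### 1.2 Problem statement

Fix $d\ge2$, $H\ge1$ and $r\in[d]:=\{1,\dots,d\}$. A *layer* maps a sequence $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ to the sequence with tokens
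$$x_i+\sum_{h=1}^H V_h\sum_{\ell=1}^n\pi_{i\ell}(X,A_h)\,x_\ell,\qquad \pi_{i\ell}(X,A)=\frac{e^{\langle Ax_i,x_\ell\rangle}}{\sum_{\ell'=1}^n e^{\langle Ax_i,x_{\ell'}\rangle}},\tag{1.1}$$
where $A_h,V_h\in\mathbb R^{d\times d}$ have rank at most $r$. A *network* of depth $L$ is a composition of $L$ layers.

Consider $N$ sequences $X^1,\dots,X^N$ of lengths $n^1,\dots,n^N\ge2$, and set $M=\sum_j n^j$. We number all their tokens by $[M]$ and write $I^j\subset[M]$ for the indices of the $j$-th sequence. We call $\mathbf X=(x_i)_{i\in[M]}$ a *configuration*. A network acts on a configuration sequence by sequence.

**Problem 1.1.** For which $\mathbf X$ does every $\mathbf Y\in(\mathbb R^d)^M$ equal $\mathrm T(\mathbf X)$ for some network $\mathrm T$, and what depth is required?

Equality is meant token by token. An output with fewer tokens than its input, as in [2], is represented by repeating tokens. Sequences of length one are excluded because (1.1) acts on them linearly.

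The answer involves the following condition.

**Definition 1.2.** A configuration is *admissible* if

1. no sequence contains a repeated token;
2. the $2N$ sets $X^1,-X^1,\dots,X^N,-X^N$ are pairwise distinct.

We use the same definition for scalar configurations $s\in\mathbb R^M$. Admissible configurations form the complement of finitely many proper linear subspaces, which is an open set. Tokens may be zero, collinear or shared between sequences. If all tokens lie in an open half-space whose boundary contains the origin, condition 2 only says that the sets $X^j$ are distinct.

### 1.3 Main results

Throughout the paper,
$$\lambda=\lceil\log_{H+1}M\rceil\ge1,\qquad k=\min\{r,\lfloor d/2\rfloor\}\ge r/3 .$$

**Theorem 1.3 (Exact interpolation with attention alone).** *Let $\mathbf X$ be admissible and let $\mathbf Y\in(\mathbb R^d)^M$ be arbitrary. There is a network $\mathrm T$ of depth*
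$$L\le 2\Big\lceil\frac{M}{kH}\Big\rceil+14\lambda+17$$
*such that $\mathrm T(\mathbf X)=\mathbf Y$. All its matrices $A_h$ are symmetric and have rank at most one. Conversely, if $\mathbf X$ is not admissible, then no admissible target is reached at any depth.*

The second result shows that both terms in this estimate are needed.

**Theorem 1.4 (Lower bounds).**

1. *For every $\mathbf X$ and almost every $\mathbf Y$, any network with $\mathrm T(\mathbf X)=\mathbf Y$ has depth $L\ge M/(4rH)$.*
2. *For the admissible configuration $x_i=i\,e_1$ and almost every $\mathbf Y$, any such network also has depth $L\ge\lambda/3$.*

The worst-case depth in Problem 1.1 is therefore $\Theta(M/(rH)+\lambda)$, with absolute constants. For a single head of full rank, it is $\Theta(M/d+\log M)$.

### 1.4 Related work

The closest result is that of Marcotte and Bruna [4], who study the same layers. They assume that $d\ge3$, that all sequences have the same length, that tokens within a sequence are nonzero and pairwise non-collinear, and that no two sequences agree up to sign and permutation. The conditions are imposed on the targets as well as the inputs. Their main theorems show that a finite dictionary of frozen random blocks suffices, a constraint we do not impose. For freely chosen weights, Theorem 1.3 extends their conclusion to $d=2$, to the largest possible set of inputs and to all targets, and it supplies the optimal depth.

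Quantitative results for attention without feed-forward layers concern other settings. Mahdavi, Liao and Thrampoulidis [5] bound the memorization capacity of one multi-head layer under linear independence assumptions, with sequences shorter than $d$. Dana, Pydi and Chevaleyre [6] remove the length restriction and store $Hr+d$ next-token associations in one layer, but they choose the embeddings as part of the construction. Both works prescribe one output per sequence. The approximation results in [7] use additional linear maps, and the simulation of feed-forward layers in [8] uses masks or an enlarged embedding. Gai, Li and Zhang [9] find the optimal depth for representing polynomial maps by unnormalized linear attention.

Our starting point is the leader mechanism of [2, Lemma 4.7]: once a sequence lies on one side of a hyperplane, a rank-one hardmax head makes all its tokens attend to a single extreme token. We also adapt from [2] the division of the proof into separation, collapse and interpolation steps, and the dimension count in Theorem 1.4(1). The main new ingredient is Lemma 4.1. It shows that the softmax corrections to the leader mechanism can replace the ReLU hat functions of [2, Lemma 4.8], at a rate of $k$ tokens per head.

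Several other tools are borrowed. Our shears are additive coupling layers [10], which were combined with attention in [11]. Distinguishing sequences by a rank-one softmax head goes back to Kajitsuka and Sato [12]. Solving a linear system for the value matrices is the approach of [5, 6], and the spanning argument in Step 4 of Lemma 5.1 is a variant of [4, Lemma 3.1]. The use of sequence means, and the device of preparing the targets and then undoing the preparation, appear in [13].

### 1.5 Parameter complexity with and without feed-forward layers

In factored form, a layer has $4drH$ parameters. If $M\ge rH\lambda$, Theorem 1.3 therefore uses $\mathcal O(dM)$ parameters. The transformers of [2] use $\mathcal O(d\sum_j m^j)$ parameters for outputs of lengths $m^j$. Thus, when inputs and outputs have equal lengths, removing the feed-forward layers costs only a constant factor.

For short outputs, the estimate of [2] is independent of the input lengths, whereas ours is not. For the layers (1.1), no depth bound in terms of the output lengths alone is possible. Indeed, a layer changes the matrix of tokens by a matrix of rank at most $rH$. Merging $n\le d$ linearly independent tokens into one point therefore takes at least $(n-1)/(rH)$ layers.

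### 1.6 Organization of the paper

Section 2 treats the continuous-time model. Section 3 describes the layers we use, and Section 4 contains the technical lemmas. Theorems 1.3 and 1.4 are proved in Sections 5 and 6. Section 7 lists open questions.

## 2 Implications for self-attention dynamics

The continuous-time counterpart of (1.1) is the control system
$$\dot x_i=\sum_{h=1}^HV_h(t)\sum_{\ell\in I^j}\pi_{i\ell}\big(X^j,A_h(t)\big)x_\ell,\qquad i\in I^j,\quad t\in[0,1],\tag{2.1}$$
with piecewise constant controls of rank at most $r$. The vector fields are smooth and grow at most linearly, so their flows are global diffeomorphisms.

**Proposition 2.1.** *Let $\mathbf X$ be admissible. System (2.1) can be steered from $\mathbf X$ to $\mathbf Y$ if and only if $\mathbf Y$ is admissible. In that case $2\lceil M/(kH)\rceil+12\lambda+14$ constant pieces suffice. Almost every $\mathbf Y$ requires at least $M/(4rH)$ pieces.*

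*Proof.* The backward flow has the symmetries listed in Section 3.1, so it cannot map a non-admissible configuration to an admissible one. This gives necessity. Sufficiency follows from Proposition 5.3, because each layer of a shear is an exact flow of (2.1) by Lemma 3.1. For the lower bound, absorb the durations of the pieces into the matrices $V_h$ and repeat the dimension count in Section 6. ∎

## 3 The attention-only architecture

### 3.1 Symmetries

Every layer, and hence every network, has three properties:

- it commutes with permutations of the tokens in a sequence;
- it sends equal tokens of a sequence to equal tokens;
- it is odd, that is, $\mathrm T(-X)=-\mathrm T(X)$.

A non-admissible configuration therefore stays non-admissible. This proves the last assertion of Theorem 1.3.

Oddness also allows us to change the signs of some sequences before a construction and restore them afterwards. Such changes preserve admissibility.

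### 3.2 Rank-one heads

For a scalar sequence $S=(s_1,\dots,s_n)$, define
$$\Lambda_S(\tau)=\log\Big(\frac1n\sum_\ell e^{\tau s_\ell}\Big),\qquad \varphi_S(\tau)=\Lambda_S'(\tau)=\frac{\sum_\ell s_\ell e^{\tau s_\ell}}{\sum_\ell e^{\tau s_\ell}}.$$
The function $\varphi_S$ is analytic and takes values in $[\min S,\max S]$. Its value at $0$ is the mean $\bar S$. Since $\Lambda_S(0)=0$ and distinct exponentials are linearly independent, $\varphi_S$ determines the set of entries of $S$. From $\gamma e^{-\tau\gamma}\le1/\tau$ we obtain, for $\tau>0$,
$$0\le\max S-\varphi_S(\tau)\le n/\tau,\qquad 0\le\varphi_S(-\tau)-\min S\le n/\tau.\tag{3.1}$$

Given a configuration and $u\in\mathbb R^d\setminus\{0\}$, we call $s_i=\langle u,x_i\rangle$ its *$u$-coordinates*, and we write $S^j=(s_i)_{i\in I^j}$. The attention weights for $A=a\,uu^\top$ depend only on these coordinates. We denote them by $\pi_{i\ell}(a)$ and define $f(a)\in\mathbb R^M$ by
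$$f_i(a)=\sum_{\ell\in I^j}\pi_{i\ell}(a)s_\ell=\varphi_{S^j}(as_i),\qquad i\in I^j.$$
The vector $f(a)$ is analytic in $a$ and bounded uniformly in $a$.

### 3.3 Shears

Let $p\le k$, and let $P\in\mathbb R^{p\times d}$ have first row $u^\top$. Take $a_1,\dots,a_q\in\mathbb R$ and $W_1,\dots,W_q\in\mathbb R^{d\times p}$ with $PW_h=0$. We call the map
$$x_i\mapsto x_i+\sum_{h=1}^qW_h\zeta_i(a_h),\qquad \zeta_i(a)=\sum_{\ell\in I^j}\pi_{i\ell}(a)Px_\ell\quad(i\in I^j),\tag{3.2}$$
a *shear over $P$ with $q$ heads*.

**Lemma 3.1.** *The shear (3.2) preserves every $Px_i$. It is a network of depth $\lceil q/H\rceil$, and its inverse is the shear with matrices $-W_h$. Each of its layers is a flow of (2.1) with constant controls, over a time interval of any prescribed length.*

*Proof.* Use the heads $A_h=a_huu^\top$ and $V_h=W_hP$, grouped $H$ at a time and padded with zero heads. Since $PW_h=0$, no layer changes the vectors $Px_i$. These vectors determine all $\zeta_i(a)$, so the displacements of successive layers add up to (3.2), and negating the $W_h$ undoes them. For the same reason, the velocities in (2.1) are constant in time for these heads. Rescaling the $V_h$ adjusts the duration. ∎

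## 4 Useful technical results

We use two standard facts.

**(F1)** Finitely many real-analytic functions on a Euclidean space, none identically zero, are simultaneously nonzero on an open dense set of full measure.

**(F2)** (Poincaré–Miranda [14].) Let $G$ be a continuous map from a box $\prod_i[\alpha_i,\beta_i]\subset\mathbb R^n$ to $\mathbb R^n$, and let $t\in\mathbb R^n$. Suppose that for each $i$ we have $G_i\le t_i$ on one of the faces $\{s_i=\alpha_i\}$, $\{s_i=\beta_i\}$ and $G_i\ge t_i$ on the other. Then $G$ takes the value $t$. In particular, this holds when $G$ is uniformly close enough to the identity on a fixed cube centered at $t$.

### 4.1 Asymptotics of softmax attention near the leaders

Let $\mathcal Q$ be the finite set of nonzero quadratic forms in $M$ variables whose coefficients are integers of absolute value at most $4M$. We call $s\in\mathbb R^M$ *regular* if

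- each $S^j$ is entirely positive or entirely negative;
- $Q(s)\ne0$ for all $Q\in\mathcal Q$.

This is an open condition, and it is unaffected by changing the sign of a sequence. It implies that the numbers $|s_i|$ are pairwise distinct.

Suppose the $u$-coordinates of $\mathbf X$ are regular. The *leader* of a sequence is its token with the largest $|s_i|$, and the other tokens are *followers*. Write $i^*$ for the leader of the sequence containing $i$. For a follower $\ell$, set
$$\delta_\ell=x_\ell-x_{\ell^*},\qquad \gamma_\ell=|s_{\ell^*}|-|s_\ell|>0 .$$
As $a\to+\infty$, every token attends to its leader. The weight that token $i$ leaves on a follower $\ell$ of its sequence is
$$\pi_{i\ell}(a)=e^{-a|s_i|\gamma_\ell}(1+o(1)).\tag{4.1}$$

We say that $(\mathbf X,u)$ is *$p$-spread* if the $u$-coordinates are regular and any $p$ or fewer of the vectors $\delta_\ell$ are linearly independent. Regularity alone gives $p=1$. A matrix $P\in\mathbb R^{p\times d}$ with first row $u^\top$ is *adapted* if any $p$ or fewer of the vectors $P\delta_\ell$ are linearly independent.

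If $(\mathbf X,u)$ is $p$-spread, almost every choice of the remaining rows gives an adapted $P$. To see this, take the span of a nonempty family of at most $p$ vectors $\delta_\ell$. The functional $\langle u,\cdot\rangle$ is nonzero on it, so some choice of the remaining rows makes $P$ injective there. Now apply (F1) to the finitely many Gram determinants.

The next lemma shows that each head contributes $p$ independent features, apart from a loss of two heads in total.

**Lemma 4.1.** *Let $(\mathbf X,u)$ be $p$-spread, let $P$ be adapted, and let $J\subset[M]$ be nonempty. Set $q=\lceil|J|/p\rceil+2$. There are $a_1,\dots,a_q$ such that the vectors*
$$\big(\zeta_i(a_1),\dots,\zeta_i(a_q)\big)\in\mathbb R^{pq},\qquad i\in J,$$
*are linearly independent.*

*Proof.* Put $\zeta_i(\infty)=Px_{i^*}$, the limit of $\zeta_i(a)$ as $a\to+\infty$. Choose $b_1,\dots,b_{q-1}>0$ linearly independent over the countable field $\mathbb Q(s_1,\dots,s_M)$. For $t>0$, define
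$$R_i(t)=\sum_{h=1}^{q-1}e_h\otimes\big(\zeta_i(tb_h)-\zeta_i(\infty)\big)=\sum_{h=1}^{q-1}\sum_\ell\pi_{i\ell}(tb_h)\,e_h\otimes P\delta_\ell ,$$
where $\ell$ runs over the followers in the sequence of $i$.

It suffices to show that the $R_i(t)$, $i\in J$, are independent for some $t$. Indeed, they are the images under one linear map of the vectors in the statement with $a_h=tb_h$ for $h<q$ and $a_q=\infty$. Independence is an open condition, so it persists for large finite $a_q$.

*Expansion.* An *assignment* $\omega$ gives each $i\in J$ a pair $(h_i,\ell_i)$, where $h_i\in[q-1]$ and $\ell_i$ is a follower in the sequence of $i$. By multilinearity,
$$\bigwedge_{i\in J}R_i(t)=\sum_\omega c_\omega(t)D_\omega,\qquad D_\omega=\bigwedge_{i\in J}\big(e_{h_i}\otimes P\delta_{\ell_i}\big).\tag{4.2}$$
By (4.1), the scalar coefficients satisfy
$$c_\omega(t)=e^{-tE(\omega)}(1+o(1)),\qquad E(\omega)=\sum_{i\in J}|s_i|\,b_{h_i}\gamma_{\ell_i}.$$
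Since $P$ is adapted, $D_\omega\neq0$ exactly when $\omega$ is injective and uses each value of $h$ at most $p$ times. Call such assignments *valid*. Only valid assignments contribute to (4.2).

*A valid assignment exists.* Split $J$ into its followers $J_1$ and its leaders $J_2$. For $i\in J_1$ take $\ell_i=i$. For $i\in J_2$ take any follower of its sequence. The map $i\mapsto\ell_i$ is injective on each part. Divide each part into groups of size at most $p$, and give each group its own value of $h$. This uses $\lceil|J_1|/p\rceil+\lceil|J_2|/p\rceil\le q-1$ values.

*The valid assignment minimizing $E$ is unique.* Since signs are constant within each sequence,
$$E(\omega)=\sum_h b_hQ_{h,\omega}(s),\qquad Q_{h,\omega}(s)=\sum_{i:\,h_i=h}s_i\,(s_{i^*}-s_{\ell_i}).$$
Let $\omega$ and $\omega'$ be two minimizers. The choice of the $b_h$ gives $Q_{h,\omega}(s)=Q_{h,\omega'}(s)$ for every $h$. The difference of these forms is a sum of at most $4M$ signed monomials. By regularity, it is the zero polynomial.

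Apply $\sum_{i\in[M]}\partial/\partial s_i$ to this polynomial identity. We obtain the identity of linear forms
$$\sum_{i:\,h_i=h}(s_{i^*}-s_{\ell_i})=\sum_{i:\,h'_i=h}(s_{i^*}-s_{\ell'_i}).$$
Comparing the coefficients of $s_\ell$ for each follower $\ell$ shows that $\omega$ and $\omega'$ use the same set of pairs $(h,\ell)$.

For each $j$, the two assignments therefore restrict to bijections from $J\cap I^j$ onto the same set of pairs. Substituting any other such bijection preserves validity. The numbers $|s_i|$ are distinct, and so are the numbers $b_h\gamma_\ell$ attached to these pairs. By the strict rearrangement inequality, only the order-reversing bijection minimizes $\sum_{i\in J\cap I^j}|s_i|b_{h_i}\gamma_{\ell_i}$. Hence $\omega=\omega'$.

Multiply (4.2) by $e^{tE(\omega)}$, where $\omega$ is the unique minimizer. The result converges to $D_\omega\neq0$ as $t\to\infty$. Thus the $R_i(t)$ are independent for large $t$. ∎

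### 4.2 Structural lemmas for shears

Lemma 4.1 lets us prescribe the displacement of each token within $\ker P$.

**Lemma 4.2.** *Let $(\mathbf X,u)$ be $p$-spread with $p\le k$, let $P$ be adapted, and let $v_i\in\ker P$ for $i\in J$. Some shear over $P$ with $\lceil|J|/p\rceil+2$ heads maps $x_i$ to $x_i+v_i$ for all $i\in J$.*

*Proof.* Let $(W_1,\dots,W_q):\mathbb R^{pq}\to\ker P$ be a linear map sending the independent vectors of Lemma 4.1 to the $v_i$. ∎

A shear cannot change the coordinates it reads. We get around this by slightly tilting the direction $u$ afterwards.

**Lemma 4.3.** *Let $s$ be the $u$-coordinates of $\mathbf X$, and suppose that $s+\sum_{h=1}^qc_hf(a_h)$ lies in an open set $\Omega\subset\mathbb R^M$. There are a shear $\mathrm G$ with $q$ heads and a vector $u'\ne0$ such that the $u'$-coordinates of $\mathrm G(\mathbf X)$ lie in $\Omega$.*

*Proof.* Take a unit vector $w\perp u$ and $\eta>0$. Set $P=u^\top$, $W_h=c_hw/\eta$ and $u'=u+\eta w$. The new coordinates are $s_i+\sum_hc_hf_i(a_h)+\eta\langle w,x_i\rangle$. They lie in $\Omega$ when $\eta$ is small. ∎

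## 5 Proof of Theorem 1.3

### 5.1 Proof strategy

The construction has four parts.

1. **Separation.** Five layers give any admissible configuration regular coordinates, so that every sequence has a leader.
2. **Spreading.** Another $6\lambda$ layers make the configuration $k$-spread.
3. **Interpolation.** Two shears connect any two $k$-spread configurations.
4. **Collapse.** Every configuration is the image of an admissible one under $2\lambda+3$ layers.

The first three parts use only shears, so they can be inverted.

### 5.2 Separation

**Lemma 5.1.** *If $\mathbf X$ is admissible, there are a composition of shears $\mathrm G$ of depth at most $5$ and a vector $u$ such that the $u$-coordinates of $\mathrm G(\mathbf X)$ are regular.*

*Proof.* Choose $u\neq0$ so that $\langle u,\cdot\rangle$ is injective on the finite set $\{\pm x_i:i\in[M]\}$. The $u$-coordinates $s$ are then admissible.

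In each step below, we find a vector $s+\sum_hc_hf(a_h)$ that satisfies an open condition. Lemma 4.3 then gives a configuration and a direction whose coordinates satisfy the same condition, and we call these coordinates $s$ again. The four steps use $1,1,1$ and $2$ heads.

**Step 1: admissible, with nonzero means.** Fix $j$, and write $S=S^j$ and $n=n^j$. Expand $\Lambda_S(\tau)=\sum_{\nu\ge1}\kappa_\nu\tau^\nu/\nu!$ near $0$. Since $S\neq-S$ as sets, $\Lambda_S$ is not even. Hence $\kappa_\nu\ne0$ for some odd $\nu$. The coefficient of $a^{\nu-1}$ in $\frac1n\sum_{i\in I^j}f_i(a)$ is
$$\frac{\kappa_\nu}{(\nu-1)!}\cdot\frac1n\sum_{i\in I^j}s_i^{\nu-1}.$$
It is nonzero because $\nu-1$ is even and $S$ has a nonzero entry.

The mean of $s+cf(a)$ over $I^j$ is thus a nonzero analytic function of $(a,c)$. By (F1), we can make all $N$ means nonzero, with $c$ small enough to preserve admissibility.

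**Step 2: admissible, with constant signs.** The vector $s+cf(0)$ has entries $s_i+c\bar S^j$ for $i\in I^j$. For large $c>0$, each sequence is entirely positive or entirely negative. On sequences of a given length, this linear map is injective and commutes with permutations. It therefore preserves admissibility.

By oddness, we may assume from now on that all $s_i$ are positive.

**Step 3: positive, with distinct decay rates.** Let $\sigma_j$ be the largest entry of $S^j$, and let $g_j>0$ be its distance to the second largest. For $i\in I^j$, define the *rate* $\rho_i=s_ig_j$. As $a\to+\infty$,
$$f_i(a)=\sigma_j-g_je^{-a\rho_i}(1+o(1)).\tag{5.1}$$
We will make all $M$ rates distinct, while keeping the entries positive and distinct within each sequence.

For small $|c|$, uniformly in $a$, the vector $s+cf(a)$ is positive and has the same order as $s$ within each sequence. Its rates are
$$\rho_i(a,c)=\rho_i\,\big(1+c\,\alpha_i(a)\big)\big(1+c\,\beta_j(a)\big),\qquad \alpha_i=\frac{f_i}{s_i},\qquad\beta_j=\frac{f_{i_1}-f_{i_2}}{g_j},$$
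where $i_1,i_2$ index the largest and second largest entries of $S^j$. By (F1), it suffices to show that these analytic functions of $(a,c)$ are pairwise distinct.

Suppose they coincide for two different indices $i\in I^j$ and $i'\in I^{j'}$. Taking $c=0$ gives $\rho_i=\rho_{i'}$, which forces $j\ne j'$. Comparing the polynomials in $c$ gives $\{\alpha_i(a),\beta_j(a)\}=\{\alpha_{i'}(a),\beta_{j'}(a)\}$ for all $a$. As $a\to\infty$, we have $\alpha_i\to\sigma_j/s_i\ge1$ and $\beta_{j'}\to0$. Hence $\alpha_i=\alpha_{i'}$ for large $a$.

The exponential terms in (5.1) now give $g_j/s_i=g_{j'}/s_{i'}$. Together with $s_ig_j=s_{i'}g_{j'}$, this yields $s_i=s_{i'}$. It follows that $\varphi_{S^j}=\varphi_{S^{j'}}$ on a half-line, and then everywhere by analyticity. Thus $S^j=S^{j'}$ as sets, contradicting admissibility.

**Step 4: regular.** The vectors $f(a)$, $a\in\mathbb R$, now span $\mathbb R^M$. Indeed, suppose $\sum_i\xi_if_i\equiv0$ with $\xi\ne0$. Letting $a\to\infty$ shows that the constant terms in (5.1) cancel. Among the indices with $\xi_i\ne0$, the exponential with the smallest rate then dominates all the others, a contradiction.

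Let $Q\in\mathcal Q$ have symmetric bilinear form $B\ne0$. The coefficient of $cc'$ in
$$Q\big(s+cf(a)+c'f(a')\big)$$
is $2B(f(a),f(a'))$, which is not identically zero by the spanning property. By (F1), we can choose $a,a'$ and small $c,c'$ so that $s+cf(a)+c'f(a')$ is positive and no $Q\in\mathcal Q$ vanishes there. This vector is regular. ∎

### 5.3 Spreading

**Lemma 5.2.** *Let $(\mathbf X,u)$ be $p$-spread with $p\le k$, and set $p'=\min\{k,(H+1)p\}$. There is a shear $\mathrm G$ of depth at most $6$ such that $(\mathrm G(\mathbf X),u)$ is $p'$-spread.*

*Proof.* Fix an adapted $P\in\mathbb R^{p\times d}$, and consider all shears over $P$ with $2H+4$ heads. Their parameters $(a_h,W_h)$ form a vector space, and their depth is $\lceil(2H+4)/H\rceil\le6$. They preserve the $u$-coordinates, hence regularity and the leaders.

Let $K$ be a nonempty set of at most $p'$ followers, and let $J$ consist of $K$ and the corresponding leaders. Then $|J|\le2(H+1)p$, so $\lceil|J|/p\rceil+2\le2H+4$. Since $\dim\ker P\ge d-k\ge p'$, we can choose independent vectors $w_\ell\in\ker P$, $\ell\in K$.

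By Lemma 4.2, for any $t$ one of our shears fixes the leaders in $J$ and adds $tw_\ell$ to each $x_\ell$, $\ell\in K$. For large $t$, the new differences $\delta_\ell+tw_\ell$ are independent. The Gram determinant of the new differences indexed by $K$ is therefore a nonzero analytic function of the shear parameters. By (F1), a single shear makes it nonzero for all sets $K$ at once. ∎

### 5.4 Interpolation

**Proposition 5.3.** *If $\mathbf X$ and $\mathbf Y$ are admissible, some composition of shears of depth at most $2\lceil M/(kH)\rceil+12\lambda+14$ maps $\mathbf X$ to $\mathbf Y$.*

*Proof.* Apply Lemma 5.1 to $\mathbf X$, and then apply Lemma 5.2 $\lambda$ times. The result is $\min\{k,(H+1)^\lambda\}$-spread. There are fewer than $M\le(H+1)^\lambda$ followers, so it is $k$-spread. Do the same for $\mathbf Y$.

We obtain compositions of shears $\mathrm G,\mathrm G'$, each of depth at most $6\lambda+5$, and $k$-spread pairs $(\hat{\mathbf X},u)$ and $(\hat{\mathbf Y},u')$, where $\hat{\mathbf X}=\mathrm G(\mathbf X)$ and $\hat{\mathbf Y}=\mathrm G'(\mathbf Y)$. A small change of $u'$ preserves regularity and the leaders, so we may assume that $u$ and $u'$ are linearly independent.

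Since $2k\le d$, almost every choice of the remaining rows gives adapted matrices $P,P'\in\mathbb R^{k\times d}$ for the two pairs whose $2k$ rows are independent. Hence there is a configuration $\mathbf Z$ with
$$Pz_i=P\hat x_i,\qquad P'z_i=P'\hat y_i\qquad\text{for all }i\in[M].$$
Lemma 4.2 with $J=[M]$ gives shears $\mathrm R,\mathrm R'$ such that $\mathrm R(\hat{\mathbf X})=\mathbf Z=\mathrm R'(\hat{\mathbf Y})$. Each has $\lceil M/k\rceil+2$ heads, and thus depth at most $\lceil M/(kH)\rceil+2$. By Lemma 3.1,
$$(\mathrm G')^{-1}\circ(\mathrm R')^{-1}\circ\mathrm R\circ\mathrm G$$
is a composition of shears with the required properties. ∎

### 5.5 Collapse

To reach non-admissible targets we need layers that are not injective. We take $A_h=a_he_1e_1^\top$ and $V_h=v_he_1e_1^\top$. These *scalar layers* change only the first coordinates, according to
$$s_i\mapsto s_i+\sum_{h=1}^Hv_h\,\varphi_{S^j}(a_hs_i),\qquad i\in I^j.$$

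We work backwards from the target. The layers below depend on a parameter $\varepsilon>0$, and we find a preimage of each sequence for all sufficiently small $\varepsilon$. One value of $\varepsilon$ then serves all $N$ sequences.

**Lemma 5.4.** *Every $t\in\mathbb R^M$ is the image, under two scalar layers, of a configuration in which each sequence is entirely positive or entirely negative.*

*Proof.* We treat one sequence $t\in\mathbb R^n$ at a time.

*A nonzero preimage.* Consider the layer $s_i\mapsto s_i+2\varphi_S(-\varepsilon s_i)$. As $\varepsilon\to0$, it converges locally uniformly to the linear isomorphism $s_i\mapsto s_i+2\bar S$. Precomposing with the inverse of this isomorphism and applying (F2) gives a preimage of $t$ for small $\varepsilon$. If $t\ne0$, this preimage is nonzero.

If $t=0$, take $S=(\sigma,-\sigma,0,\dots,0)$. Its image is
$$\Big(1-\frac{4\sinh(\varepsilon\sigma^2)}{2\cosh(\varepsilon\sigma^2)+n-2}\Big)S .$$
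The factor equals $1$ at $\sigma=0$ and tends to $-1$ as $\sigma\to\infty$. It therefore vanishes at some $\sigma>0$.

*A preimage of constant sign.* Now let $t\neq0$. By oddness, assume $\max t>0$. Consider the layer $s_i\mapsto s_i-(1-\varepsilon)\varphi_S(s_i)$. For $t'$ in the cube $\|t'-t\|_\infty\le\frac12\max t$, define $S$ by
$$s_i=t'_i+\frac{1-\varepsilon}{\varepsilon}\max t' .$$
Then $\max S=\varepsilon^{-1}\max t'$, and $s_i\to+\infty$ uniformly on the cube as $\varepsilon\to0$. The layer sends $s_i$ to
$$t_i'+(1-\varepsilon)\big(\max S-\varphi_S(s_i)\big),$$
which converges uniformly to $t'_i$ by (3.1). By (F2), for small $\varepsilon$ one of these positive sequences $S$ is mapped exactly to $t$. ∎

The next layer lets each token choose among $H+1$ ranges for its preimage. Call a coloring $\chi:[M]\to\{0,\dots,H\}$ *mixed* if every sequence has a token of color $0$ and a token of nonzero color.

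**Lemma 5.5.** *Let $t\in\mathbb R^M$ be positive and let $\chi$ be mixed. Some scalar layer maps a positive $s\in\mathbb R^M$ to $t$, where $s_i\ne s_{i'}$ whenever $\chi(i)\ne\chi(i')$.*

*Proof.* Let $t_-$ and $t_+$ be the smallest and largest entries of $t$, and set $C=4Mt_+/t_-$. Define
$$F_i(s)=s_i+C\sum_{h=1}^H(-1)^{h-1}\varphi_{S^j}\big(-\varepsilon^{-3h}s_i\big),\qquad i\in I^j,$$
and the intervals
$$B_0=[t_-/2,\,2t_+],\qquad B_c=[\varepsilon^{3c+1},\varepsilon^{3c-1}]\quad(c\in[H]).$$
These intervals are disjoint for small $\varepsilon$. We check (F2) on the box $\prod_iB_{\chi(i)}$.

Since $\chi$ is mixed, every point of the box satisfies $0<\min S^j\le\varepsilon^2$ and $C\bar S^j\ge2t_+$ for all $j$. By (3.1) and continuity, the following hold uniformly on the box as $\varepsilon\to0$:
$$\varphi_{S^j}(-\tau)=o(1)\ \text{ for }\tau\ge\varepsilon^{-1},\qquad \varphi_{S^j}(-\tau)=\bar S^j+o(1)\ \text{ for }0\le\tau\le\varepsilon .$$

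If $\chi(i)=0$, the first estimate applies to every head, so $F_i=s_i+o(1)$. Thus $F_i<t_i$ on the lower face and $F_i>t_i$ on the upper face.

If $\chi(i)=c\ge1$, the two estimates give
$$F_i=C\bar S^j\sum_{h=1}^{c}(-1)^{h-1}+o(1)\quad\text{when } s_i=\varepsilon^{3c+1},$$
$$F_i=C\bar S^j\sum_{h=1}^{c-1}(-1)^{h-1}+o(1)\quad\text{when } s_i=\varepsilon^{3c-1}.$$
One alternating sum equals $0$ and the other equals $1$. Hence $F_i<t_-$ on one face and $F_i>t_+$ on the other.

By (F2), $F(s)=t$ at some point of the box. ∎

**Proposition 5.6.** *Every $\mathbf Y\in(\mathbb R^d)^M$ is the image of an admissible configuration under a network of $2\lambda+3$ scalar layers.*

*Proof.* We first construct $2\lambda+1$ mixed colorings such that any two indices receive different colors in at least one of them. The base-$(H+1)$ digits of $i-1$ give $\lambda$ colorings with this separation property, but they need not be mixed.

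In each sequence, mark one token as *first* and another as *second*. From each digit coloring, make two mixed colorings. In one, recolor each first token with $1$ if the second token of its sequence has color $0$, and with $0$ otherwise. In the other, exchange the roles of first and second. These $2\lambda$ colorings separate every pair that contains no first token or contains no second token. The remaining pairs are separated by the mixed coloring that gives $0$ to first tokens and $1$ to all others.

Apply Lemma 5.4 to the first coordinates of $\mathbf Y$. After changing the signs of some sequences, we may assume that the resulting preimage $t^{(0)}$ is positive. Now apply Lemma 5.5 once for each coloring. This gives positive vectors $t^{(1)},\dots,t^{(2\lambda+1)}$, each mapped to its predecessor by a scalar layer. Any two indices have different values in at least one of these vectors.

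We claim that $s=t^{(2\lambda+1)}$ is admissible. If it were not, then, being positive, it would have a repeated token within a sequence, or two sequences that agree up to permutation. By Section 3.1, two different indices would then have equal values in every $t^{(\nu)}$, a contradiction.

Restore the signs, and replace the first coordinates of $\mathbf Y$ by $s$. The resulting configuration is admissible because its first coordinates are. The $2\lambda+3$ layers map it to $\mathbf Y$. ∎

### 5.6 Overall construction and complexity estimate

Let $\mathbf X$ be admissible and let $\mathbf Y$ be arbitrary. Proposition 5.6 gives an admissible $\mathbf Y'$ and a network mapping $\mathbf Y'$ to $\mathbf Y$. Proposition 5.3 gives a network mapping $\mathbf X$ to $\mathbf Y'$. Their composition has depth at most
$$\underbrace{2\cdot5}_{\text{separation}}+\underbrace{2\cdot6\lambda}_{\text{spreading}}+\underbrace{2\big(\lceil M/(kH)\rceil+2\big)}_{\text{interpolation}}+\underbrace{2\lambda+3}_{\text{collapse}}=2\Big\lceil\frac M{kH}\Big\rceil+14\lambda+17 .$$
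Every matrix $A_h$ has the form $a\,uu^\top$, and every $V_h$ has rank at most $k\le r$. The converse assertion was proved in Section 3.1. ∎

## 6 Proof of Theorem 1.4

### 6.1 Counting parameters

Write each $A_h$ and $V_h$ as the product of a $d\times r$ matrix and an $r\times d$ matrix. For fixed $\mathbf X$, the output of a network of depth $L$ is then a smooth function of $4drHL$ real parameters, with values in $\mathbb R^{dM}$. If $4rHL<M$, the domain has smaller dimension than the target space, so the image has measure zero. Taking the union over these finitely many depths proves part 1.

### 6.2 Growth of the rank

View a configuration as an $M\times d$ matrix. A layer maps it to
$$\mathbf X+\sum_{h=1}^H\Pi_h\mathbf XV_h^\top,$$
where $\Pi_h$ is the block-diagonal matrix of attention weights. The rank therefore grows by a factor of at most $H+1$ per layer.

The configuration $x_i=i\,e_1$ has rank one, while almost every $\mathbf Y$ has rank $\min\{d,M\}\ge2$. Hence $L\ge1$ and $(H+1)^L\ge\min\{d,M\}$.

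If $M\le d$, this gives $L\ge\lambda$. If $M>d$, it gives $r\le d\le(H+1)^L$. Combining this with part 1, we find for almost every $\mathbf Y$ that
$$M\le 4H\cdot L\cdot r\le(H+1)^2(H+1)^{L-1}(H+1)^L\le(H+1)^{3L}.$$
Thus $\lambda\le3L$, which proves part 2. ∎

## 7 Conclusion

### 7.1 Summary of results

Residual softmax attention reaches every target from every admissible input, and the worst-case depth is $\Theta(M/(rH)+\lceil\log_{H+1}M\rceil)$. The first term is the depth at which the number of parameters matches the number of prescribed values. The second accounts for the layers needed to raise the rank of degenerate inputs.

### 7.2 Perspectives and open questions

**Constants and parameter norms.** For $r\le d/2$, the coefficients of $M/(rH)$ in our two bounds are $2$ and $1/4$. We do not know the best constant. The construction also uses very large attention scores and gives no estimate on the size of the weights.

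**Frozen blocks.** Our directions and value matrices depend on the dataset. The depth needed with the two frozen blocks of [4] remains unknown.

**Continuous time.** The bounds in Proposition 2.1 have the same order when $M\ge rH\lambda$. The rank argument of Section 6.2 does not apply to flows, so the logarithmic term may be unnecessary there.
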